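\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Capacity Needed to Give Every Flow Its Own Long-Run Reliability under End-to-End Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng and Hou showed that multiplying link capacities by $\ln L+\ln\theta$, where $L$ bounds the route length, lets an online policy deliver on time a $1-1/\theta$ share of what the offline optimum delivers. This guarantee concerns the network total and promises nothing to any one flow. We determine the capacity needed when every flow has its own loss target. Let the targets be $1/\theta_1>\dots>1/\theta_J$, and let the flows have bounded bursts and otherwise arbitrary arrivals. Suppose that an offline schedule delivers all packets while sending over link $l$, in each slot, at most $C_{lj}$ packets with target $1/\theta_j$ or stricter. We give a deterministic centralized online policy that meets the target of every flow in the long run with capacity
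$(1+o(1))[C_{l1}\ln(L\theta_1)+\sum_{j\ge2}C_{lj}\ln(\theta_j/\theta_{j-1})]$,
as $L$ and the $C_{lj}$ grow. For every traffic mix, this is asymptotically optimal in the worst network among policies that do not copy or code packets, provided that $\theta_1\to\infty$ and $\ln\theta_J=o(L)$. Policies that never drop an admitted packet can need redundancy linear in $L$. Our guarantee also holds in all time windows of a chosen length, up to a logarithmic number of bursts. It extends to overloaded traffic and, in expectation, to unreliable links.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An industrial control network carries many flows, and each of them serves its own control loop. A loop tolerates a certain share of late packets, which may be large for a monitoring task and extremely small for a protection task. The designer must choose link capacities that satisfy every loop, without knowing when the packets will come.

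Deng and Hou \cite{DH} asked how much extra capacity makes up for this lack of foresight. Their online policy delivers on time a $1-1/\theta$ share of the offline optimum, for arbitrary arrivals, when capacities are multiplied by $\ln L+\ln\theta$ and routes have at most $L$ hops. This share is taken over the whole network. With $\theta$ or more flows of equal rate, it allows one flow to lose every packet. It also leaves no way for different flows to ask for different reliabilities. This paper finds the capacity needed to protect each flow separately.

We group the flows into classes with loss targets $1/\theta_1>\dots>1/\theta_J$. We assume no arrival statistics, only a known bound $B_i$ on the bursts of flow $i$. Suppose that an offline schedule can deliver everything while using link $l$ for at most $C_{lj}$ packets of class $j$ or higher per slot. The capacity requirement of link $l$ is then governed by
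\begin{equation}
H_l=C_{l1}\ln(L\theta_1)+\sum_{j=2}^{J}C_{lj}\ln\frac{\theta_j}{\theta_{j-1}}. \label{eq:H}
\end{equation}

We first give a deterministic centralized policy that meets the long-run target of every flow with capacity $(1+o(1))H_l$, as $L$ and the $C_{lj}$ grow. This capacity does not depend on the number of flows, the number of nodes, or the deadlines. For one class it is asymptotically the capacity used in \cite{DH}, so protecting every flow costs no more than protecting the total. For several classes, each increase in reliability is paid for only on the traffic that asks for it.

The policy can also be tuned to a window length $W$. With $F$ flows, the losses of flow $i$ in every window then exceed its target by $O(B_i\ln(FW))$ packets. If the network is overloaded and the offline schedule loses a known share $p_i$ of flow $i$, up to one burst, then the policy loses a share close to $p_i$ plus the target.

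Next, we show that \eqref{eq:H} cannot be improved. For every choice of targets and traffic mix there is a network in which all online policies need capacity $(1-o(1))H_l$, provided that $\theta_1\to\infty$ and $\ln\theta_J=o(L)$. The policies may randomize, reroute and drop packets, but not copy or code them.

We also show that two features of our policy are necessary. The first is that it drops packets in transit. A policy that delivers all packets it admits, as the centralized policies of \cite{DH} do, can need redundancy $\Omega(L)$ to protect every flow. The second is the additive term. For fixed redundancy $R$ and $L\ge 8R+2$, a term of order $B_i\ln F$ cannot be avoided.

Finally, we extend the guarantee, in expectation, to links on which transmissions fail independently.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:weighted} develops an algorithm for weighted packets, which Section \ref{sec:flow} turns into a policy with per-flow guarantees. Section \ref{sec:lower} proves the matching lower bound. Section \ref{sec:limits} rules out two stronger guarantees. Section \ref{sec:unreliable} treats unreliable links, and Section \ref{sec:conclusion} concludes.

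\section{Related Work}
\label{sec:related}

Multi-hop scheduling with hard deadlines and arbitrary arrivals was studied by Mao, Koksal and Shroff \cite{MKS}. Deng and Hou \cite{DH} introduced capacity redundancy into this problem. Their upper and lower bounds differ by a factor of two when $L$ and $\theta$ grow together, and the same holds in the journal version \cite{DZH}. Gu, Liu and Shen \cite{GLS} and Tsanikidis and Ghaderi \cite{TG22} obtained competitive ratios for weighted packets. All these guarantees concern the total number or total weight of deliveries.

Guarantees for individual flows have been studied under traffic models. Hou, Borkar and Kumar \cite{HBK} used delivery debts in single-hop networks, and Li and Eryilmaz \cite{LE} considered per-flow requirements in multi-hop networks. Singh and Kumar \cite{SK} and Tsanikidis and Ghaderi \cite{TG23} optimize the weighted timely throughput of stochastic flows. Jones and Modiano \cite{JM} meet deadlines for wireless flows of given rates. Neely \cite{Neely} allows arbitrary traffic, without hard end-to-end deadlines. We know of no earlier per-flow guarantee for arbitrary arrivals with deadlines and route choice whose redundancy is logarithmic in $L$ and independent of the size of the network.

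Our proofs build on several known ideas. Exponential link prices come from online routing and packing \cite{AAP,AAFPW,BN}. Discarding earlier allocations in order to handle unbounded weights is known as free disposal \cite{FKMMP}. Tr\"obst and Udwani \cite{TU} use it for fractional hypergraph matching, and theirs is the result closest to Section \ref{sec:weighted}. We couple the prices of different classes in the manner of the fixed-share rule \cite{HW}. The passage from weighted sums to individual guarantees follows the principle of Blackwell \cite{Blackwell}, and was used for stochastic single-hop traffic in \cite{TG20}. We carry it out by a betting argument in the style of \cite{SV}. The lower bound of Section \ref{sec:lower} combines the shrinking sets of \cite{KVV,ANR,DH} with the shrinking requests of \cite{AAP,TU}.

\section{System Model}
\label{sec:model}

The network is a directed graph with unlimited buffers, and time consists of slots $t=1,2,\dots$. Crossing a link takes one slot. The capacity of a link is the number of packets it can carry per slot. A packet arrives at the start of a slot and reveals its source, destination and deadline. Its \emph{lifetime} runs from its arrival slot through its deadline slot, and it is \emph{lost} if it is not delivered in this time. An online policy knows the network and the past, but no future arrivals. Packets are not copied or coded. Links are reliable, except in Section \ref{sec:unreliable}.

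As in \cite{DH}, a \emph{valid schedule} for packet $m$ is a set of at most $L$ pairs $(l,t)$ of a link and a slot that takes $m$ to its destination on time. Let $V(m)$ be the set of \emph{plans} for $m$, which are its valid schedules together with the empty schedule. We describe a plan $k$ by its usage $u_k(l,t)$ and its failure probability $f_k$. Here $u_k(l,t)$ is 1 if $(l,t)\in k$ and 0 otherwise, and $f_k$ is 1 for the empty schedule and 0 otherwise. With a view to Section \ref{sec:unreliable}, we allow any finite set of plans whose usage lies in the lifetime of $m$ and satisfies
\begin{equation}
u_k(l,t),\,f_k\in[0,1],\qquad \sum_{l,t}u_k(l,t)\le L. \label{eq:plan}
\end{equation}

Every packet belongs to one of $F$ flows. The packets of a flow need not have the same source, destination or relative deadline. We assume that the lifetime of a packet of flow $i$ meets the lifetimes of at most $B_i$ packets of that flow, itself included. For example, $B_i=2b$ works for a flow whose packets live for $D$ slots and which sends at most $b$ packets in any $D$ consecutive slots.

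Flow $i$ has a class $c(i)\in\{1,\dots,J\}$, and $c(m)$ denotes the class of packet $m$. Class $j$ has loss target $1/\theta_j$, where $1<\theta_1<\dots<\theta_J$. We set
\[
x_0=0,\qquad x_j=\ln(L\theta_j).
\]
Each link has a \emph{profile} $C_{l1}\ge\dots\ge C_{lJ}\ge1$, and \eqref{eq:H} becomes $H_l=\sum_jC_{lj}(x_j-x_{j-1})$. Our benchmark is the following system, in which $X_{mk}$ is the probability that packet $m$ follows plan $k$.

\textbf{Offline:}
\begin{align}
&\sum_{k\in V(m)}X_{mk}=1,\quad X_{mk}\ge0, &&\forall m, \label{eq:off1}\\
&\sum_{m:c(m)\ge j}\ \sum_{k\in V(m)}X_{mk}u_k(l,t)\le C_{lj}, &&\forall l,t,j. \label{eq:off2}
\end{align}
The offline loss of packet $m$ is $z_m=\sum_kX_{mk}f_k$. For $J=1$, these are the constraints of the linear program in \cite{DH}.

\begin{definition}
An arrival sequence is \emph{lossless} if \textbf{Offline} has a solution with all $z_m=0$. It is \emph{admissible} for rates $p_1,\dots,p_F\ge0$ if \textbf{Offline} has a solution in which, for all $i$ and $n$, any $n$ consecutive packets of flow $i$ have total offline loss at most $p_in+B_i$.
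\end{definition}

A lossless sequence is admissible with all $p_i=0$. The policy is given the profiles, the classes, and the numbers $B_i$ and $p_i$. For an interval $I$ of slots, let $A_i(I)$ be the number of packets of flow $i$ that arrive in $I$, and let $\ell_i(I)$ be the number of these that are lost.

\begin{definition}
\label{def:meet}
An online policy \emph{meets the targets} if, for every lossless sequence and every flow $i$,
\[
\E[\ell_i([1,t])]\le A_i([1,t])/\theta_{c(i)}+o(t)\quad\text{as } t\to\infty.
\]
\end{definition}

\section{An Online Algorithm for Weighted Packets}
\label{sec:weighted}

\subsection{Algorithm Description}

In this section, each packet receives a weight $w_m>0$ on arrival. The weights are arbitrary and may depend on the past. Fix $0<\eps\le1/4$, and let
\[
\eps_j=\frac{\eps}{j(j+1)},\qquad h_j=\ln\frac1{\eps_j},
\]
so that $\sum_j\eps_j\le\eps$. The algorithm will need capacity
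\begin{equation}
K_l=\frac1{1-2\eps}\sum_{j=1}^J(C_{lj}+1)(x_j-x_{j-1}+2h_j). \label{eq:K}
\end{equation}

Each pair $(l,t)$ keeps nondecreasing variables $\phi_{lt1},\dots,\phi_{ltJ}$, whose sum we denote by $\Phi_{lt}$. They determine the prices
\begin{equation}
\beta_{ltj}=\frac{(1-2\eps)\phi_{ltj}+\eps_j\Phi_{lt}}{C_{lj}}. \label{eq:beta}
\end{equation}
The cost of plan $k$ for packet $m$ is
\begin{equation}
\mathrm{cost}_m(k)=f_kw_m+\sum_{l,t}u_k(l,t)\sum_{j\le c(m)}\beta_{ltj}. \label{eq:cost}
\end{equation}

An arriving packet takes its cheapest plan, whose usage and failure probability we write as $u_m$ and $f_m$. It makes a \emph{reservation} on each pair with $u_m(l,t)>0$, where it pays the prices and a small seed. Reservations are not limited by capacity. When slot $t$ comes, link $l$ cancels those after which $\Phi_{lt}$ has grown too much. Within a class, the oldest reservations are therefore cancelled first. Algorithm \ref{alg:weighted} gives the details.

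\begin{algorithm}
\caption{Reservations for Weighted Packets}
\label{alg:weighted}
\begin{algorithmic}[1]
\STATE $\phi_{ltj}\leftarrow0$ for all $l,t,j$.
\FOR{each slot $\tau$}
  \FOR{each packet $m$ arriving in slot $\tau$}
    \STATE Compute the prices \eqref{eq:beta} and choose a plan that minimizes \eqref{eq:cost}.
    \FOR{each $(l,t)$ with $u_m(l,t)>0$}
      \STATE With these prices, add $u_m(l,t)\beta_{ltj}$ to $\phi_{ltj}$ for all $j\le c(m)$. \label{step:pay}
      \STATE Add the seed $u_m(l,t)w_me^{-x_{c(m)}}$ to $\phi_{lt1}$.
      \STATE Record $\Phi_{lt}[m]\leftarrow\Phi_{lt}$.
    \ENDFOR
  \ENDFOR
  \FOR{each reservation of a packet $m$ on a pair $(l,\tau)$}
    \STATE Cancel it if $\Phi_{l\tau}\ge e^{x_{c(m)}+h_{c(m)}}\,\Phi_{l\tau}[m]$. \label{step:cancel}
  \ENDFOR
  \STATE Move packets according to their plans. Drop any packet that needs a cancelled reservation.
\ENDFOR
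\end{algorithmic}
\end{algorithm}

Note that $\Phi_{lt}$ does not change after the arrivals of slot $t$. We define the \emph{nominal loss} of packet $m$ as
\begin{equation}
y_m=\min\Big\{1,\ f_m+\sum_{(l,t)\text{ cancelled for }m}u_m(l,t)\Big\}. \label{eq:y}
\end{equation}
It is known by the deadline of $m$. With reliable links, $y_m=1$ if $m$ is lost and $y_m=0$ otherwise.

\subsection{Complexity of the Algorithm}

The cheapest valid schedule is a shortest path through states of the form (node, slot, hops used), and is found by dynamic programming as in \cite{DH}. Its cost is then compared with $w_m$, the cost of the empty schedule. In a connected network with $E$ links, a packet that lives for $D$ slots takes $O(ED(L+J))$ arithmetic operations.

\subsection{Performance Analysis}

We first check that the remaining reservations fit on the links.

\begin{lemma}
\label{lem:capacity}
The reservations on $(l,t)$ that are not cancelled have total usage at most $K_l$.
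\end{lemma}

\begin{IEEEproof}
We omit the indices $l,t$. Let $\Phi^*$ be the final value of $\Phi$, and call $\ln(\Phi^*/\Phi[m])\ge0$ the \emph{depth} of $m$. Let $d_0=0$ and $d_j=x_j+h_j$, which is an increasing sequence. A reservation remains exactly when its depth is below $d_{c(m)}$.

Fix $j$. Let $m_1,\dots,m_n$, in order of arrival, be the remaining reservations with depth in $[d_{j-1},d_j)$, and let $U$ be their total usage. Assume $n\ge1$. All of them have class at least $j$.

Consider $\psi=C_j\beta_j$. By \eqref{eq:beta}, it never decreases, and $\eps_j\Phi\le\psi\le\Phi$ at all times. Put $\alpha=(1-2\eps)/C_j$. A reservation of class at least $j$ and usage $u\le1$ adds $u\psi/C_j$ to $\phi_j$, so it multiplies $\psi$ by at least $1+u\alpha\ge(1+\alpha)^u$. Just after $m_1$ we have $\psi\ge\eps_j\Phi[m_1]$, and just after $m_n$ we have $\psi\le\Phi[m_n]$. The usage of $m_2,\dots,m_n$ is at least $U-1$. Hence
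\[
(U-1)\ln(1+\alpha)\le h_j+d_j-d_{j-1}\le G,
\]
where $G=x_j-x_{j-1}+2h_j\ge2$. Since $1/\ln(1+\alpha)\le1/\alpha+1/2$,
\[
U\le1+\Big(\frac1\alpha+\frac12\Big)G\le\frac{C_j+1}{1-2\eps}\,G.
\]
Summing over $j$ gives \eqref{eq:K}.
\end{IEEEproof}

\begin{lemma}
\label{lem:cancel}
The cancelled reservations on $(l,t)$ satisfy $\sum_mu_m(l,t)w_m\le\eps\Phi_{lt}$.
\end{lemma}

\begin{IEEEproof}
Let $m$ be the last packet of class $j$ whose reservation is cancelled, if there is one. The seeds of all cancelled reservations of class $j$ are included in $\Phi_{lt}[m]$, which is at most $\eps_je^{-x_j}\Phi_{lt}$ by step \ref{step:cancel}. Multiplying by $e^{x_j}$ shows that class $j$ contributes at most $\eps_j\Phi_{lt}$ to the sum. Now add over $j$.
\end{IEEEproof}

Let $\mathcal M_\tau$ be the set of packets that arrive by slot $\tau$, and let $\mathcal D_\tau\subseteq\mathcal M_\tau$ consist of those with deadline at most $\tau$.

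\begin{theorem}
\label{thm:weighted}
For all positive weights, every solution of \textbf{Offline}, and every slot $\tau$, Algorithm \ref{alg:weighted} satisfies
\begin{equation}
\sum_{m\in\mathcal D_\tau}y_mw_m\le\sum_{m\in\mathcal M_\tau}\Big(z_m+\frac1{\theta_{c(m)}}\Big)w_m. \label{eq:weighted}
\end{equation}
\end{theorem}

\begin{IEEEproof}
All sums over $m$ below range over $\mathcal M_\tau$. Let $\Phi=\sum_{l,t}\Phi_{lt}$ at the end of slot $\tau$, and let $S$ be the sum of all seeds so far. By \eqref{eq:plan} and the definition of $x_j$, we have $S\le\sum_mw_m/\theta_{c(m)}$. The payments in step \ref{step:pay} add up to $\Phi-S$. So the chosen plans have total cost $\sum_mf_mw_m+\Phi-S$.

The plan chosen for $m$ costs at most $\sum_kX_{mk}\,\mathrm{cost}_m(k)$. Prices never fall, so this remains true when the latter costs are evaluated at the end of slot $\tau$. Summing over $m$, and using \eqref{eq:off2} and then \eqref{eq:beta}, we get
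\begin{align*}
\sum_mf_mw_m+\Phi-S&\le\sum_mz_mw_m+\sum_{l,t,j}C_{lj}\beta_{ltj}\\
&\le\sum_mz_mw_m+(1-\eps)\Phi.
\end{align*}
Thus $\sum_mf_mw_m+\eps\Phi\le\sum_mz_mw_m+S$. By \eqref{eq:y} and Lemma \ref{lem:cancel}, the left side of \eqref{eq:weighted} is at most $\sum_mf_mw_m+\eps\Phi$.
\end{IEEEproof}

Neither $K_l$ nor \eqref{eq:weighted} depends on the range of the weights. We need this in the next section, where that range is unbounded.

\section{An Online Policy with Per-Flow Guarantees}
\label{sec:flow}

\subsection{Algorithm Description}

Each flow has an account with balance $\Psi_i$, and insures each of its packets for an amount $w_m$ proportional to this balance. It pays a premium when the packet arrives and collects $w_m$ if the packet is lost. A flow that loses too often becomes exponentially rich. On the other hand, Theorem \ref{thm:weighted} limits the payouts in terms of the premiums, so the total balance stays small.

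Let $q_i=p_i+1/\theta_{c(i)}$, and assume $q_i\le1$. The premium rate is $r_i=q_i/(1-\eps)$. The policy, shown in Algorithm \ref{alg:flow}, also has a window length $W$. This is a positive integer or $\infty$, in which case $e^{t/W}=1$.

\begin{algorithm}
\caption{Online Policy with Per-Flow Guarantees}
\label{alg:flow}
\begin{algorithmic}[1]
\STATE $\Psi_i\leftarrow0$ for all flows $i$.
\FOR{each slot $t$}
  \STATE Deposit $e^{t/W}$ in every account.
  \FOR{each arriving packet $m$, with flow $i$}
    \STATE $w_m\leftarrow\eps\Psi_i/B_i$. \label{step:weight}
    \STATE $\Psi_i\leftarrow\Psi_i-r_iw_m$.
  \ENDFOR
  \STATE Run slot $t$ of Algorithm \ref{alg:weighted} with these weights.
  \FOR{each packet $m$ with deadline $t$, with flow $i$}
    \STATE \emph{Settle} $m$ by setting $\Psi_i\leftarrow\Psi_i+y_mw_m$.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A balance decreases only at an arrival, when it is multiplied by $1-\delta_i$, where
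\begin{equation}
\delta_i=\frac{\eps r_i}{B_i}\le\frac{\eps}{1-\eps}\le\frac13. \label{eq:delta}
\end{equation}
In particular, all weights are positive.

\subsection{Reliability Analysis}

Let $\Psi_i(t)$ be the balance at the end of slot $t$. We bound it from above and from below.

\begin{lemma}
\label{lem:total}
For an admissible sequence and every slot $t$,
\[
\sum_i\Psi_i(t)\le\frac{F}{1-\eps}\sum_{\tau=1}^te^{\tau/W}.
\]
\end{lemma}

\begin{IEEEproof}
Take a solution of \textbf{Offline} that shows admissibility. Number the packets of flow $i$ in $\mathcal M_t$ as $1,\dots,N$ in order of arrival, and put $w_{N+1}=\eps\Psi_i(t)/B_i$. Then $w_n-w_{n+1}\le\delta_iw_n$ for $n\le N$.

Let $Q_0=0$ and $Q_n=\max\{0,Q_{n-1}+z_n-p_i\}$. Each $Q_n$ is zero or a sum of $z_m-p_i$ over consecutive packets, so $0\le Q_n\le B_i$. Summation by parts gives
\begin{align*}
\sum_{n=1}^N(z_n-p_i)w_n&\le\sum_{n=1}^N(Q_n-Q_{n-1})w_n\\
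&=Q_Nw_{N+1}+\sum_{n=1}^NQ_n(w_n-w_{n+1})\\
&\le\eps\Psi_i(t)+\eps r_i\sum_{n=1}^Nw_n.
\end{align*}
Since $q_i+\eps r_i=r_i$, it follows that
\begin{equation}
\sum_{n=1}^N\Big(z_n+\frac1{\theta_{c(i)}}\Big)w_n\le\eps\Psi_i(t)+r_i\sum_{n=1}^Nw_n. \label{eq:premium}
\end{equation}
Sum over the flows and apply Theorem \ref{thm:weighted}. The payouts up to slot $t$ then exceed the premiums by at most $\eps\sum_i\Psi_i(t)$. The total balance equals deposits plus payouts minus premiums, which proves the lemma.
\end{IEEEproof}

\begin{lemma}
\label{lem:growth}
Let $I=[s,t]$ and $\eta=\eps(1-\eps)$. Let $Y$ be the total nominal loss of the packets of flow $i$ that arrive in $I$ and are settled by slot $t$. Then
\[
\Psi_i(t)\ge(1-\delta_i)^{A_i(I)}\,e^{s/W+\eta Y/B_i}.
\]
\end{lemma}

\begin{IEEEproof}
We omit the index $i$. At any moment after the deposit of slot $s$, let $Z=\Psi/(1-\delta)^A$, where $A$ counts the arrivals of the flow since that deposit. Then $Z$ never decreases and is at least $e^{s/W}$.

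Number the packets in the statement $1,\dots,N$ in order of settlement. Let $Z_n$ be the value of $Z$ just after packet $n$ is settled, and let $Y_n=y_1+\dots+y_n$. For $n\le0$, put $Z_n=e^{s/W}$ and $Y_n=0$.

A packet that is settled between the arrival and the settlement of packet $n$ has its deadline in the lifetime of packet $n$. The flow has at most $B-1$ such packets, so $Z\ge Z_{n-B}$ when packet $n$ arrives. The count $A$ only grows until that packet is settled. Therefore
\[
Z_n\ge Z_{n-1}+\frac{\eps y_n}{B}Z_{n-B}.
\]
We prove $Z_n\ge e^{s/W+\eta Y_n/B}$ by induction. It holds for $n\le0$. For $n\ge1$, we have $Y_n-Y_{n-B}\le B$, and so
\begin{align*}
Z_ne^{-s/W-\eta Y_n/B}&\ge e^{-\eta y_n/B}+\frac{\eps y_n}{B}e^{-\eta}\\
&\ge1+\frac{y_n}{B}\big(\eps(1-\eta)-\eta\big)\ge1.
\end{align*}
At the end of slot $t$ we have $Z\ge Z_N$, which is the claim.
\end{IEEEproof}

We can now prove our main guarantee.

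\begin{theorem}
\label{thm:main}
Let the arrival sequence be admissible, with all $q_i\le1$, and let $W$ be finite. Under Algorithm \ref{alg:flow}, for every flow $i$ and every interval $I$ of at most $W$ slots, the packets of flow $i$ that arrive in $I$ have total nominal loss at most
\begin{equation}
\frac{p_i+1/\theta_{c(i)}}{1-3\eps}\,A_i(I)+\frac{2B_i}{\eps}\ln(4FW). \label{eq:main}
\end{equation}
For $W=\infty$, the same holds for every interval $I=[s,t]$, with $\ln(4Ft)$ in place of $\ln(4FW)$. With reliable links, the policy sends at most $K_l$ packets per slot over link $l$, and these are bounds on $\ell_i(I)$.
\end{theorem}

\begin{IEEEproof}
Let $I=[s,t]$. For finite $W$, we have $\sum_{\tau\le t}e^{\tau/W}\le We^{(t+1)/W}\le eWe^{s/W}$. Since $e/(1-\eps)<4$, Lemma \ref{lem:total} gives
\begin{equation}
\Psi_i(t)<4FWe^{s/W}. \label{eq:rich}
\end{equation}
For $W=\infty$ it gives $\Psi_i(t)<4Ft$, and the rest of the proof is the same. By \eqref{eq:delta},
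\[
\ln\frac1{1-\delta_i}\le\frac{\delta_i}{1-\delta_i}\le\frac{\eps q_i}{B_i(1-2\eps)}.
\]
Comparing \eqref{eq:rich} with Lemma \ref{lem:growth} yields
\[
Y\le\frac{q_iA_i(I)}{(1-\eps)(1-2\eps)}+\frac{B_i\ln(4FW)}{\eps(1-\eps)}.
\]
The packets that arrive in $I$ and are not counted in $Y$ all have slot $t$ in their lifetimes, so there are at most $B_i$ of them. Adding $B_i$ and using $\eps\le1/4$ gives \eqref{eq:main}. The last statement follows from Lemma \ref{lem:capacity}.
\end{IEEEproof}

The terms $h_j$ in \eqref{eq:K} become negligible when classes with similar targets are merged.

\begin{corollary}
\label{cor:H}
For every $\zeta>0$ there is an $L_0$ such that the following holds for $L\ge L_0$, reliable links, and any targets and profiles. A deterministic online policy meets the targets while sending at most $(1+\zeta)(1+1/C_{lJ})H_l$ packets per slot over each link $l$.
\end{corollary}

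\begin{IEEEproof}
Let $\Delta_1=x_1$, let $\Delta_n=\eps x_1(1+\eps)^{n-2}$ for $n\ge2$, and let $\xi_n=\Delta_1+\dots+\Delta_n$, up to the first $n$ with $\xi_n\ge x_J$. Move the flows of class $j$ to the first new class $n$ with $\xi_n\ge x_j$. Give this class the target $\theta'_n=4e^{\xi_n}/L\ge4\theta_j$.

Define the nonincreasing function $\bar C(x)=C_{lj}+1$ for $x\in(x_{j-1},x_j]$. Its integral over $(0,x_J]$ is some $\bar H\le(1+1/C_{lJ})H_l$. A lossless sequence remains lossless for the new profile $C'_{l1}=C_{l1}$ and $C'_{ln}=\bar C(\xi_{n-1})-1$, $n\ge2$.

In $\sum_n(C'_{ln}+1)\Delta_n$, the terms with $n\le2$ add up to at most $(1+\eps)\int_0^{x_1}\bar C$. A term with $n\ge3$ is at most $(1+\eps)\int_{\xi_{n-2}}^{\xi_{n-1}}\bar C$. The sum is thus at most $(1+\eps)\bar H$. Since $x_1\ge\ln L$, we have $2h_n+\ln4\le\eps\Delta_n$ for all $n$ once $L$ is large in terms of $\eps$. For the new classes, \eqref{eq:K} is then at most $(1+\eps)^2\bar H/(1-2\eps)$.

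Choose $\eps$ small in terms of $\zeta$, and apply Theorem \ref{thm:main} with $p_i=0$ and $W=\infty$. The factor 4 in $\theta'_n$ absorbs the factor $1/(1-3\eps)$.
\end{IEEEproof}

With finite $W$, the same proof gives the guarantee for windows at the same capacity. Flows that must never lose a packet can also share the network with the others.

\begin{corollary}
\label{cor:hard}
In Theorem \ref{thm:main}, let the links be reliable and $W$ finite. Suppose that some designated flows have $\theta_{c(i)}\ge4FWB_i$, lifetimes of at most $W$ slots, and no offline loss in the solution that shows admissibility. For these flows, use $r_i=1/\theta_{c(i)}$, and set $w_m=\theta_{c(i)}e^{t/W}/B_i$ in step \ref{step:weight}. Then they lose no packets, and \eqref{eq:main} holds for all other flows.
\end{corollary}

\begin{IEEEproof}
A designated flow has at most $B_i$ arrivals per slot, so its deposit covers its premiums and its balance is nonnegative. It satisfies \eqref{eq:premium} because its offline losses are zero. So Lemma \ref{lem:total} still holds, and the other flows keep their guarantee. If a designated flow lost a packet with lifetime $[s,t]$, we would have $\Psi_i(t)\ge w_m\ge4FWe^{s/W}$, contrary to \eqref{eq:rich}.
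\end{IEEEproof}

\section{A Matching Lower Bound on Capacity}
\label{sec:lower}

In this section all links have the same integer profile $C_1\ge\dots\ge C_J\ge1$, and we write $H$ for $H_l$.

\begin{theorem}
\label{thm:lower}
Let $M\ge4$ be an integer with $M^2\le\theta_1$ and $2M\log_2(L\theta_J)\le L$. There is a network with routes of at most $L$ hops in which every online policy that meets the targets, even a randomized one, needs on some link a capacity of at least
\[
\Big(1-\frac3M\Big)\big(H-C_1\ln(8M^2)\big).
\]
Each flow in this network has a fixed source, destination and relative deadline.
\end{theorem}

We first build a network and a random arrival sequence from integers $M\ge1$ and $a,b\ge0$.

The network has $2M\cdot2^a$ \emph{lanes}. A lane is a directed path with $2^b$ \emph{bottleneck} links, consecutive ones being separated by one further link. View the bottlenecks as an array with one row per lane. Cut the array into $2M$ \emph{blocks} of depth 0, each made of $2^a$ full rows. A block of depth $\sigma<a$ splits into its upper and lower halves. A block of depth $\sigma$ with $a\le\sigma<a+b$ splits into its left and right halves. The halves have depth $\sigma+1$. Thus a block of depth $\sigma$ has $g_\sigma=2^{\max\{a-\sigma,0\}}$ rows, which we call its \emph{segments}.

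Arrivals come in independent \emph{episodes}. An episode has stages $\sigma=0,\dots,a+b$, and each stage has $M$ rounds of one slot each. Stage $\sigma$ has a class $j(\sigma)$ and starts with $2M$ \emph{live} blocks of depth $\sigma$. In each round, a batch of $g_\sigma C_{j(\sigma)}$ packets of this class arrives, and then a uniformly random live block is retired. The $M$ blocks that survive a stage are split to start the next one. There are $T=M(a+b+1)$ rounds. An episode lasts $T+2^{b+1}$ slots, and all its packets are due in its last slot.

For each round $\rho$ and each set of blocks that can be live in it, there is a flow with its own source and destination. The batch belongs to the flow of the current round and live set, and $B_i$ is the batch size. For each segment of these blocks, a private path leads from the source to the start of the segment, and another leads from its end to the destination.

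We choose the lengths of these paths so that every link leads from one \emph{level} to the next. A source of round $\rho$ has level $\rho$. The $n$-th bottleneck of a lane starts at level $T+2n-1$. Destinations have level $T+2^{b+1}+1$. Routes then have at most $T+2^{b+1}$ hops, and a packet is on time only if it leaves each level $\tau$ in slot $\tau$ of the episode.

In particular, a packet selects a segment in its arrival slot. To be delivered it must cross all of that segment, since earlier exits lead only to other destinations. A packet that does not move in its arrival slot is lost, and we assign it an arbitrary segment of a live block.

\begin{lemma}
\label{lem:game}
Every realization of the arrivals is lossless. Moreover, let $e$ be a uniformly random bottleneck among those still live after the last round of an episode. Consider a packet that arrives in stage $\sigma$ when $n$ blocks are live. Given all arrivals and decisions through its arrival slot, its segment contains $e$ with probability $1/(ng_\sigma)$. All delivered packets of the episode whose segments contain $e$ cross $e$ in the same slot.
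\end{lemma}

\begin{IEEEproof}
Offline, send each batch through the block retired in its round, with $C_{j(\sigma)}$ packets per segment. Retired blocks are disjoint. So in each slot a link carries packets of a single class $j$, and at most $C_j$ of them. This satisfies \eqref{eq:off2}.

Given the history, $e$ is uniform on the live bottlenecks. This holds after the last round by definition. It carries backward over a retirement, because the live blocks have equal sizes and are equally likely to be retired. A split does not change the set of live bottlenecks. The $ng_\sigma$ segments divide this set equally, which gives the probability. The last claim follows from the levels.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Take $a=\lfloor\log_2(\theta_J/M^2)\rfloor$ and $b=\lfloor\log_2(L/4)\rfloor$. Then $T\le L/2$ and $2^{b+1}\le L/2$, so routes have at most $L$ hops. Let $j(\sigma)$ be the least $j$ with $M^2g_\sigma\le\theta_j$, and put $S=\sum_\sigma C_{j(\sigma)}$.

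Suppose that all bottlenecks have capacity at most $K$. By Lemma \ref{lem:game}, the expected number of packets in an episode whose segments contain $e$ is
\[
\sum_\sigma\sum_{n=M+1}^{2M}\frac{C_{j(\sigma)}}{n}\ge\Big(\ln2-\frac1{2M}\Big)S.
\]
All but at most $K$ of these packets are lost. On the other hand, the total loss that the targets allow per episode is
\[
\sum_\sigma\frac{Mg_\sigma C_{j(\sigma)}}{\theta_{j(\sigma)}}\le\frac SM.
\]
Arrivals per slot are bounded, so by Fatou's lemma the inequality in Definition \ref{def:meet} also holds in expectation over the random sequence. Summing it over the finitely many flows and letting the number of episodes grow, we obtain
\begin{equation}
K\ge\Big(\ln2-\frac3{2M}\Big)S\ge\Big(1-\frac3M\Big)S\ln2. \label{eq:KS}
\end{equation}

The number of stages with $j(\sigma)\le j$ is
\[
N_j=b+1+\Big\lfloor\log_2\frac{\theta_j}{M^2}\Big\rfloor\ge\frac{x_j-\ln(8M^2)}{\ln2}.
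\]
With $C_{J+1}=0$, we have $S=\sum_j(C_j-C_{j+1})N_j$ and $H=\sum_j(C_j-C_{j+1})x_j$. Hence $S\ln2\ge H-C_1\ln(8M^2)$, and \eqref{eq:KS} completes the proof.
\end{IEEEproof}

Suppose that $L,\theta_1\to\infty$ and $\ln\theta_J=o(L)$. We can then let $M\to\infty$ slowly, and the lower bound becomes $(1-o(1))H$. If also $C_J\to\infty$, Corollary \ref{cor:H} matches it. The worst-case capacity requirement is therefore $(1+o(1))H$ for every profile. For $J=1$ the proof uses only the total loss, so in this regime the redundancy $\ln L+\ln\theta$ of \cite{DH} is also asymptotically necessary.

The bound also shows how classes interact. In the offline schedule of Lemma \ref{lem:game}, a link never carries two classes in the same slot. One might therefore expect capacity $\max_jC_jx_j$ to be enough, since this is what the most demanding class needs alone. But if $C_jx_j$ is about the same for all $j$ and the $x_j$ are closely spaced, $H$ exceeds this value by a factor close to $1+\ln(x_J/x_1)$.

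\section{Lower Bounds for Stronger Guarantees}
\label{sec:limits}

In this section there is one class, and every link has the integer profile $C$.

\subsection{Policies That Never Drop Admitted Packets}

Call a policy \emph{committed} if it delivers on time every packet that it does not reject in the arrival slot. Both centralized policies of \cite{DH} are committed.

\begin{theorem}
\label{thm:committed}
For every $L\ge3$ there is a network with routes of at most $L$ hops in which every committed policy that meets the targets needs capacity at least $(1-1/\theta_1)C(L-2)/2$ on some link.
\end{theorem}

\begin{IEEEproof}
Use the construction of Section \ref{sec:lower} with $M=1$, $b=0$ and $a=L-3$. It has $L-2$ stages, each with one round and two live blocks. Let $G_\sigma$ be the number of packets admitted in stage $\sigma$ of an episode. Admission is decided in the arrival slot, and admitted packets are delivered. By Lemma \ref{lem:game}, the largest bottleneck capacity is therefore at least $\sum_\sigma\E[G_\sigma]/(2g_\sigma)$.

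Each flow belongs to one stage. As in the proof of Theorem \ref{thm:lower}, meeting the targets forces the average of $\E[G_\sigma]$ over the episodes to have lower limit at least $(1-1/\theta_1)g_\sigma C$. Summing over the stages gives the bound.
\end{IEEEproof}

\subsection{Dependence on the Number of Flows}

\begin{theorem}
\label{thm:burst}
For all positive integers $R$, $C$ and $N$, there is a network with routes of at most $8R+2$ hops and $F=(4R)^{4RN+1}$ flows, all with $B_i=C$, that has the following property. For every online policy with link capacities $RC$, there is a lossless sequence in which some flow sends $NC$ packets and loses at least half of them in expectation. Each flow has a fixed source, but its destination changes over time.
\end{theorem}

\begin{IEEEproof}
Let $T=4R$. There are $N$ episodes of $2T+2$ slots, each with $T$ rounds. Round $\rho$ of episode $\nu$ is called step $\kappa=(\nu-1)T+\rho$. A \emph{word} is an element of $\{1,\dots,4R\}^{NT}$.

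As before, every link leads from one level to the next. There are destinations $D_1,\dots,D_N$ at level $2T+3$. Each word $v$ has a link $e_v$ that starts at level $2T+1$ and whose head is joined to all destinations. For each word $v$ and round $\rho$ there is a flow $(v,\rho)$. Its source has level $2\rho-1$ and a private path to the tail of $e_v$.

For each step $\kappa$, with episode $\nu$ and round $\rho$, divide the words into groups of $4R$ that differ only in coordinate $\kappa$. Each group has a \emph{bypass} link that starts at level $2\rho$. The sources $(v,\rho)$ of the group are joined to its tail, and a private path leads from its head to $D_\nu$.

Draw a word $v^*$ uniformly at random. At step $\kappa$, for each $v$ that agrees with $v^*$ in the first $\kappa-1$ coordinates, flow $(v,\rho)$ sends $C$ packets to $D_\nu$. They arrive in slot $2\rho-1$ of the episode and are due at its end. To be on time, they must cross either their bypass for step $\kappa$ in slot $2\rho$, or $e_v$ in slot $2T+1$.

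The sequence is lossless. If $v_\kappa=v^*_\kappa$, send the batch over the bypass, which happens for only one word of a group. Otherwise send it over $e_v$, which happens at most once for each word.

Now consider the flows $(v^*,\rho)$ under an online policy. At step $\kappa$, the arrivals through slot $2\rho$ do not depend on $v^*_\kappa$. Given the other coordinates, $v^*$ is uniform in its group and independent of which packets cross the bypass. So in expectation at most $RC/(4R)=C/4$ packets of flow $(v^*,\rho)$ cross it on time. The link $e_{v^*}$ delivers at most $RC=TC/4$ packets per episode. Hence at least half of the $NTC$ packets of these flows are lost in expectation. Averaging gives a word $v^*$ and a round $\rho$ as claimed.
\end{IEEEproof}

A guarantee with loss rate at most $1/4$ thus needs an additive term of at least $NC/4$ in this network. For fixed $R$ this has order $B_i\ln F$, as in \eqref{eq:main}. The case $N=1$ shows that giving every single packet a delivery probability above $1/2$ can require redundancy linear in $L$.

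\section{An Extension to Unreliable Links}
\label{sec:unreliable}

Suppose now that each transmission on link $l$ succeeds with a known probability, independently of all other transmissions. A packet whose transmission fails stays at its node, and the outcome is known at the end of the slot. The arrival sequence is fixed in advance and unknown to the policy.

A plan is now a rule that chooses the next action of a packet from its own past outcomes, and makes at most $L$ transmissions. Let $u_k(l,t)$ be the probability that it transmits on $(l,t)$, and $f_k$ the probability that it misses the deadline. Then \eqref{eq:plan} holds. A cheapest plan is found by backward induction over the same states as before, as in the per-packet problem of \cite{SK}.

We think of an outcome as drawn in advance for each packet, link and slot. Consider any scheduler that knows all arrivals but no future outcomes, respects the profile, and transmits each packet at most $L$ times. Once its own randomness and the outcomes of all other packets are fixed, it treats packet $m$ according to a plan. The probabilities $X_{mk}$ of these plans solve \textbf{Offline}, and $z_m$ is the probability that the scheduler loses $m$. So our benchmark covers all such schedulers.

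We run Algorithm \ref{alg:flow} unchanged, with accounts settled by the nominal losses \eqref{eq:y}. If more packets request a link than it can carry, it drops the excess.

\begin{theorem}
\label{thm:unreliable}
Let the arrival sequence be admissible, with all $q_i\le1$, and let each link $l$ have capacity at least $K_l+\sqrt{2K_lx_J}+x_J$. Then, for the intervals in Theorem \ref{thm:main}, $\E[\ell_i(I)]$ exceeds the bound of that theorem by at most $A_i(I)/\theta_J$.
\end{theorem}

\begin{IEEEproof}
Weights, plans, cancellations and nominal losses do not depend on the transmission outcomes. Define the \emph{free run} of a packet as the execution of its plan when nothing is dropped. Free runs of different packets are independent, and a packet follows its free run until it is dropped.

If packet $m$ is lost, then its free run misses the deadline, or uses a cancelled reservation, or uses a pair $(l,t)$ that is filled by the free runs of other packets with remaining reservations. The union of the first two events has probability at most $y_m$.

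For the third event we use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. A sum of independent $\{0,1\}$ variables with mean at most $K$ reaches $K+\sqrt{2Kx}+x$ with probability at most $e^{-x}$. By Lemma \ref{lem:capacity}, the other packets therefore fill $(l,t)$ with probability at most $e^{-x_J}$, independently of the free run of $m$. The third event thus has probability at most $\sum_{l,t}u_m(l,t)e^{-x_J}\le1/\theta_J$. Sum over the packets and apply Theorem \ref{thm:main}.
\end{IEEEproof}

Since $K_l\ge C_{lJ}x_J$, the added capacity is at most a fraction $\sqrt{2/C_{lJ}}+1/C_{lJ}$ of $K_l$, which vanishes for large profiles.

\section{Conclusion}
\label{sec:conclusion}

We have studied the capacity that an online policy needs to give every flow its own long-run reliability, under hard deadlines and arbitrary arrivals with bounded bursts. In the worst network the answer is $(1+o(1))H_l$, when $L$, $\theta_1$ and the profile grow and $\ln\theta_J=o(L)$. The policy that attains it combines link prices, cancellation of old reservations, and one account per flow. It also gives guarantees for time windows, overloaded traffic and unreliable links. Without dropping admitted packets, the required redundancy rises from logarithmic to linear in $L$.

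The policy is centralized, and we prove nothing about distributed versions of it. The lower-order terms in \eqref{eq:K} are significant for short routes, and we have not tried to optimize them. We also leave open the per-flow requirement when $\ln\theta_J$ is comparable to $L$ or larger.

\end{document}
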